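\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{rem}[prop]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{The price of unobserved regressors for confidence intervals after model selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The PoSI interval for a post-model-selection predictor depends on all $p$ components of the new regressor vector $x_0$, including those that the selected model discards. We determine the worst-case order of the loss from not observing them, in Gaussian linear regression with known variance and at confidence levels above $3/4$. For each $\delta>0$ and all large $p$ we construct a highly collinear design on which every procedure that is valid after arbitrary selection, and that measures at most $(1-\delta)p$ components of $x_0$, needs a critical value of order $\sqrt p$ at some $x_0$ whose PoSI constant is bounded. The measurements may be adaptive and randomized. Conversely, the loss is $o(\sqrt p)$ for every design if the unmeasured fraction tends to zero. If only the active components are observed and models have at most $m$ regressors, with $m\to\infty$ and $m=o(p)$, the union-bound constant of Bachoc, Leeb and P\"otscher is worst-case optimal to first order, even over those $x_0$ whose 95\% PoSI constant is below $2.5$.

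\medskip
{\footnotesize \textsc{AMS Mathematics Subject Classification:} 62F25, 62J05, 62C20.}
\end{abstract}

\section{Introduction and overview}

One reason for selecting a small regression model is that the discarded variables need not be measured when the model is later used for prediction. This saving conflicts with the wish for confidence intervals that remain valid however the model was selected. The PoSI approach of \cite{berk} achieves such validity by using a quantile of the largest $t$-statistic over all candidate models. \cite{blp} carried the approach over to the predictor at a new regressor vector $x_0$. They noticed that the resulting critical value $K_1(x_0)$ involves every component of $x_0$, whichever model $\hat M$ is selected. For the case where only the active components $x_0[\hat M]$ are available, they proposed the supremum $K_2$ of $K_1$ over the missing components, together with two upper bounds $K_3\le K_4$. The last of these comes from a union bound and is about $0.866\sqrt p$ if all subsets of $p$ regressors compete. In their numerical example, with $p=10$, the loss relative to $K_1(x_0)$ is moderate.

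Taking a supremum is only one way to deal with missing components. One may hope for a valid interval that uses $x_0[\hat M]$, and perhaps some further measurements, and that is nearly as short as the $K_1$-interval at every $x_0$. We call the smallest attainable ratio of lengths the \emph{price} of the unobserved regressors. For orthogonal designs the hope is justified: the price is of order $\sqrt{\log p}$, although $K_2$ loses a factor of order $\sqrt p$ (Proposition \ref{prop:orth}).

Our main results show that no such improvement is possible for general designs. They hold for Gaussian errors and confidence levels $1-\alpha>3/4$, and they apply to all intervals that are valid after arbitrary selection, with any center and with possibly random length. Theorem \ref{theo:active} treats intervals that use only $x_0[\hat M]$, for models with at most $m$ regressors, where $m\to\infty$ and $m=o(p)$. On a suitable design such intervals need the critical value $(1-o(1))K_4$ at a point where $K_1(x_0)$ does not exceed the Bonferroni constant for four tests. Theorem \ref{theo:adaptive} shows that additional measurements do not change the worst-case order. For example, suppose that the selected model has at most $1\%$ of the regressors, and that the statistician may measure $99\%$ of the components of $x_0$, chosen sequentially and at random. On a suitable design, a critical value of order $\sqrt p$ is still needed at a point where $K_1(x_0)$ is bounded. As a consequence, the worst-case price is $o(\sqrt p)$ if and only if the unmeasured fraction tends to zero (Corollary \ref{cor:price}). The designs in these theorems are extremely collinear. When only $x_0[\hat M]$ is observed, a price of order at least $\sqrt{p/\log p}$ already occurs with condition number at most $3p^2$ (Proposition \ref{prop:graph}).

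The closest earlier result is Proposition 2.9 of \cite{blp}, which shows that $K_2$ can be of order $\sqrt p$ while $K_1(x_0)$ is bounded. It concerns one particular construction, and it uses orthogonal designs, where that construction can be improved. The lower bounds of \cite{berk} and \cite{bbn} show that the PoSI constant itself can be large, whereas we need every interval to be long at a point where this constant is small. \cite{bps} and \cite{kuchi} extend universally valid inference to more general models, and the latter prove that it is equivalent to simultaneous inference. \cite{cai} show that confidence intervals for linear functionals in general cannot adapt to the unknown sparsity of the parameter; in our problem it is the family of functionals that is partly unknown. We know of no earlier bound on the price that covers all procedures.

Several tools in the proofs are borrowed. Lemma \ref{lem:bayes} combines the adversarial selector in Theorem 3.1 of \cite{kuchi} with the classical Bayes argument based on the inequality of \cite{anderson}. The dependent transversals in Appendix \ref{app:active} are modeled on the spikes of matroid theory (\citealp{oxley}). Appendix \ref{app:adaptive} needs a real linear code that has exponentially many sparse words but large generalized Hamming weights (\citealp{wei}). We build it from sparse random parity checks (\citealp{gallager}), an averaging argument like that used for locally dense codes by \cite{dms}, and the distance amplification of \cite{abnnr}. Randomized measurements are handled by the principle of \cite{yao} and a hybrid argument of the kind used in cryptography.

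Section \ref{sec:main} sets up the problem and states the main results, Section \ref{sec:coll} discusses collinearity, and Section \ref{sec:concl} concludes. Two auxiliary lemmas are proved in Appendix \ref{app:aux}, and Appendices \ref{app:active}--\ref{app:coll} contain the remaining proofs.

\section{Lower bounds for a partially observed regressor vector\label{sec:main}}

\subsection{The framework}

Let $Y=\mu+U$, where $\mu\in\R^n$ is unknown and $U\sim N(0,I_n)$, and let $X$ be a known $n\times p$ matrix of rank $p$. Throughout, $\alpha\in(0,1/4)$ is fixed, $z_u$ is the $u$-quantile of $N(0,1)$, and $[p]=\{1,\dots,p\}$. For a model $M\subseteq[p]$, the columns of $X$ and the components of $x_0\in\R^p$ with indices in $M$ form $X[M]$ and $x_0[M]$. Put
\[
s_M(x_0)=X[M]\left(X[M]'X[M]\right)^{-1}x_0[M],\qquad s_\varnothing(x_0)=0,
\]
and $\bar s_M=s_M/\|s_M\|$, with $0/0=0$. If $x_0=X'v$, then $s_M(x_0)=P_Mv$, where $P_M$ is the orthogonal projection on the column space of $X[M]$. The target in model $M$ is $s_M(x_0)'\mu$, which is the design-dependent target $x_0'[M]\beta_M^{(n)}$ of \cite{blp}. Their intervals have the form
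\begin{equation}\label{eq:form}
s_M(x_0)'Y\pm K\|s_M(x_0)\|,
\end{equation}
and $K_1(x_0)$ is the $(1-\alpha)$-quantile of $\max_{M\subseteq[p]}|\bar s_M(x_0)'U|$. We always compute $K_1$ from all subsets of $[p]$; a smaller universe of models could only decrease it. For $x_0\ne0$ we have $K_1(x_0)\ge z_{1-\alpha/2}>1$.

We admit a much larger class of intervals. A \emph{procedure} receives a model $M$, the data $Y$, and a random element $\omega$ that is independent of $Y$ and has a fixed distribution. It is told $x_0[M]$ and may then measure further components of $x_0$, one at a time. In the end it reports a non-empty closed interval $CI_M(x_0)$. The next index, the decision to stop, and the interval are measurable functions of $M$, $Y$, $\omega$, and the values seen so far. The procedure has \emph{budget} $b$ if it never observes more than $\max(b,|M|)$ components. Budget $0$ thus means that only the active components are observed. The procedure is \emph{valid for} a collection $\cM$ of models if
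\begin{equation}\label{eq:valid}
P_\mu\left(s_{\hat M}(x_0)'\mu\in CI_{\hat M}(x_0)\right)\ge1-\alpha
\end{equation}
for all $x_0$, all $\mu$, and all selectors $\hat M=\hat M(Y)$ with values in $\cM$. [The selector does not see $\omega$. This makes validity easier to achieve and hence strengthens the lower bounds.] We write $\cM(m)=\{M\subseteq[p]:|M|\le m\}$.

Call $CI_M(x_0)$ \emph{$K$-short} if its length is at most $2K\|s_M(x_0)\|$. The effective critical value $K_{\rm eff}(x_0,M)$ is the infimum of all $K$ such that, for every $\mu$, the interval is $K$-short with probability at least $1/2$. For an interval of the form (\ref{eq:form}) it equals $K$. The price of the design $X$ at budget $b$ is
\[
\Pi(X,b)=\inf\ \sup_{x_0,M:\,s_M(x_0)\ne0}\ \frac{K_{\rm eff}(x_0,M)}{K_1(x_0)},
\]
where the infimum extends over all procedures with budget $b$ that are valid for $\cM(p)$. The intervals based on $K_1$ and on $K_4$ show that $\Pi(X,p)\le1$ and that $\Pi(X,0)=O(\sqrt p)$ uniformly in $X$.

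\subsection{Only the active components are observed\label{sec:active}}

Let $\mathsf e_q$ be the expected maximum of $q$ independent standard normal variables.

\begin{theo}\label{theo:active}
Let $m=m_p$ be integers with $m\to\infty$ and $m\le p/2$, and put $q=\lfloor p/m\rfloor$. There are numbers $\eta_p\to0$ and, for all large $p$, nonsingular $p\times p$ designs with the following property. For every procedure with budget $0$ that is valid for $\cM(m)$, there are $x_0$, $\mu$, and $M\in\cM(m)$ such that $s_M(x_0)\ne0$,
\[
K_1(x_0)\le z_{1-\alpha/8},\qquad\text{and}\qquad
P_\mu\left(CI_M(x_0)\text{ is }(1-\eta_p)\,\mathsf e_q\sqrt m\text{-short}\right)\le2\alpha+\eta_p .
\]
\end{theo}

For $\alpha=0.05$ we have $z_{1-\alpha/8}<2.5$, which is not far above the naive value $1.96$. The choice $m=\lfloor p/4\rfloor$ forces $K_{\rm eff}(x_0,M)\ge0.51\sqrt p$ for large $p$, because $\mathsf e_4=1.029\ldots$.

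If $m=o(p)$, the theorem is sharp including the constant. By Corollary 2.12 of \cite{blp}, the constant $K_4$ for the universe $\cM(m)$ satisfies
\[
K_4\sim\sqrt{p\left(1-|\cM(m)|^{-2/(p-1)}\right)}\sim\sqrt{2m\log(p/m)}\sim\mathsf e_q\sqrt m,
\]
and by their Corollary 2.4 it yields a valid procedure with budget $0$. Hence $K_4$, which ignores $x_0$ and the geometry of the design, cannot be improved to first order in the worst case, even if length is assessed only at points with $K_1(x_0)\le z_{1-\alpha/8}$.

The proof uses a design with many nearly collinear models. At one vector $x_0$, these models have widely spread directions $\bar s_M$, so that most of their intervals must be long. For each of these models $M$ we then alter $x_0$ outside $M$ in such a way that every other direction $\bar s_N$ moves close to one of three lines. The PoSI constant becomes small, and a procedure that sees only $x_0[M]$ cannot notice the change.

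\subsection{Further components can be measured\label{sec:adaptive}}

The alteration just described can be detected with a few additional measurements. The next theorem shows that for other designs it remains undetectable until almost everything has been measured.

\begin{theo}\label{theo:adaptive}
For every $\delta\in(0,1/2)$ there are constants $c>0$ and $C<\infty$, depending only on $\delta$ and $\alpha$, and for all large $p$ there is a nonsingular $p\times p$ design with the following property. For every procedure with budget $(1-\delta)p$ that is valid for $\cM(\delta p)$, there are $x_0$, $\mu$, and $M\in\cM(\delta p)$ such that $s_M(x_0)\ne0$,
\[
K_1(x_0)\le C,\qquad\text{and}\qquad
P_\mu\left(CI_M(x_0)\text{ is }c\sqrt p\text{-short}\right)\le2\alpha+\delta .
\]
\end{theo}

It is essential here that a positive fraction of the components remains unmeasured.

\begin{prop}\label{prop:upper}
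For every $X$ and every $k\in[p]$ there is a procedure of the form (\ref{eq:form}) that has budget $p-k$, is valid for $\cM(p)$, and satisfies
\[
K\le K_1(x_0)+\sqrt{2k\log(ep/k)+2\log(1/\alpha)}
\]
for all $x_0$ and $M$.
\end{prop}

\begin{cor}\label{cor:price}
Let $b_p\in\{0,\dots,p\}$, and let $\Pi_p$ be the supremum of $\Pi(X,b_p)$ over all designs with $p$ linearly independent columns. If $\limsup b_p/p<1$, then $\Pi_p$ is of exact order $\sqrt p$. Furthermore, $\Pi_p=o(\sqrt p)$ if and only if $b_p/p\to1$.
\end{cor}

\begin{rem}\normalfont
\emph{(Scope of the lower bounds)} (i) The designs in both theorems are nonsingular, so that $\mu=X\beta$ for some $\beta$. Designs with $n>p$ are obtained by appending zero rows, since the additional observations can be absorbed into $\omega$.

(ii) The bounds on length also apply, at $\sigma=1$, to procedures for unknown variance that use an independent estimator $\hat\sigma^2$ with a scaled chi-square distribution. Such an estimator can again be absorbed into $\omega$.

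(iii) The proofs use (\ref{eq:valid}) for all selectors. They say nothing about intervals that are tailored to one known selector.
\end{rem}

\section{The role of collinearity\label{sec:coll}}

Some collinearity is needed for the preceding results.

\begin{prop}\label{prop:orth}
If $X'X=I_p$, then $\Pi(X,0)$ is of exact order $\sqrt{\log p}$ as $p\to\infty$. This order is attained by (\ref{eq:form}) with $K=\sqrt{2\log(2p/\alpha)}\,\|x_0[M]\|_1/\|x_0[M]\|$.
\end{prop}

This interval rests on H\"older's inequality, which \cite{kuchi} also use to obtain post-selection confidence regions. On the same designs, the constant $K_2$ exceeds $K_1$ by a factor of order $\sqrt p$ at $x_0=e_1$ and $M=\{1\}$; see Proposition 2.9 of \cite{blp}.

The designs of Section \ref{sec:main} arise from a limiting argument, and we give no bound on their condition numbers (the ratio of the extreme singular values). For budget $0$, a polynomial condition number suffices if a logarithmic factor is conceded.

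\begin{prop}\label{prop:graph}
There is a constant $c>0$, depending only on $\alpha$, such that for all large $p$ some design with three non-zero entries per column and condition number at most $3p^2$ satisfies $\Pi(X,0)\ge c\sqrt{p/\log p}$.
\end{prop}

\section{Conclusion\label{sec:concl}}

Universal validity makes the inactive components of $x_0$ relevant for every interval procedure. In the worst case over designs, leaving a fixed fraction of the components unmeasured costs a factor of order $\sqrt p$. Up to a constant, this is what one loses by using a critical value that ignores $x_0$ altogether. For orthogonal designs the price is only of order $\sqrt{\log p}$. We have not determined the exact dependence of the price on the condition number, nor its exact order when $o(p)$ components remain unmeasured.

\appendix

\section{Appendix: Auxiliary results\label{app:aux}}

The letter $Z$ denotes a standard normal vector of appropriate dimension. We use the following standard facts; see \cite{blm}. If $f$ is the maximum of finitely many variables $u'Z$ with $\|u\|\le s$, then
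\begin{equation}\label{eq:conc}
\operatorname{Var}f\le s^2,\qquad \Pr(f>\operatorname{med}f+t)\le e^{-t^2/(2s^2)},\qquad \E e^{t(f-\E f)}\le e^{t^2s^2/2}\qquad(t>0).
\end{equation}
Sudakov's inequality states that $\E f\ge c_0\Delta\sqrt{\log R}$, with $c_0>0$ absolute, if $R$ of the vectors $u$ have mutual distances at least $\Delta$. It implies that for every $\beta>0$ there is $c(\beta)>0$ such that
\begin{equation}\label{eq:sud}
\E\max_{w\in T}w'Z\ge c(\beta)k\qquad\text{whenever }T\subseteq\{0,1\}^k\text{ and }|T|\ge e^{\beta k}.
\end{equation}
[For small $\beta_1>0$, Hamming balls of radius $\beta_1k$ have at most $e^{\beta k/2}$ points. Hence $T$ contains at least $e^{\beta k/2}$ points with mutual Euclidean distances at least $\sqrt{\beta_1k}$.]

\begin{lem}\label{lem:bayes}
Fix $X$, $x_0$, $K>0$, $\eta\in(0,1)$, and a non-empty collection $\cG$ of models with $s_M(x_0)\ne0$. Suppose that
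\begin{equation}\label{eq:width}
\E\max_{M\in\cG_1}|\bar s_M(x_0)'Z|\ge K+1+\eta^{-1/2}\qquad\text{for all }\cG_1\subseteq\cG\text{ with }|\cG_1|\ge\eta|\cG|.
\end{equation}
Let $\mu\sim N(0,KI_n)$ and let $M$ be uniform on $\cG$, with $\mu,M,U,\omega$ independent. Then every procedure that is valid for $\cG$ satisfies $\Pr(CI_M(x_0)\text{ is }K\text{-short})\le2\alpha+2\eta$.
\end{lem}

\textbf{Proof:} Let $q_M(Y)$ be the probability over $\omega$ that $CI_M(x_0)$ is $K$-short, and let $q(Y)$ be the $\lceil\eta|\cG|\rceil$-th largest of these numbers. Their average is at most $q(Y)+\eta$, so it suffices to show that $\E q(Y)\le2\alpha+\eta$.

Suppose that $q(Y)>0$, and put $\cG_1=\{M\in\cG:q_M(Y)\ge q(Y)\}$. For $M\in\cG_1$, let $c_M(Y)$ be the smallest median of the midpoint of $CI_M(x_0)$, conditionally on $Y$ and on the interval being $K$-short. Define
\[
A(Y)=\left\{\mu:|s_M'\mu-c_M(Y)|\le K\|s_M\|\text{ for all }M\in\cG_1\right\},
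\]
and put $A(Y)=\varnothing$ if $q(Y)=0$. If $\mu\notin A(Y)$, then for some $M$ the interval misses its target with probability at least $q(Y)/2$ over $\omega$. For fixed $\mu$, apply (\ref{eq:valid}) to the selector that maximizes this probability of a miss. Integrating over $\mu$ gives
\begin{equation}\label{eq:miss}
\E\left[q(Y)\mathbf 1(\mu\notin A(Y))\right]\le2\alpha .
\end{equation}

Given $Y$, the vector $\mu$ is normal with covariance matrix $K(K+1)^{-1}I_n$. Thus $\Pr(\mu\in A(Y)\mid Y)\le\Pr(Z\in A_1)$ for a convex set of the form $A_1=\{z:|\bar s_M'z-d_M|\le K+1\text{ for all }M\in\cG_1\}$. By symmetry and log-concavity of the Gaussian measure,
\[
\Pr(Z\in A_1)\le\Pr\left(Z\in\tfrac12A_1+\tfrac12(-A_1)\right)\le\Pr\Big(\max_{M\in\cG_1}|\bar s_M'Z|\le K+1\Big)\le\eta .
\]
The last step uses (\ref{eq:conc}), (\ref{eq:width}), and Chebyshev's inequality. Together with (\ref{eq:miss}) this proves the claim. $\blacksquare$

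\medskip
The next lemma reduces the construction of designs to linear algebra. For a subspace $\cD$ of a coordinate space, $\cD_N$ denotes the subspace of those elements of $\cD$ that vanish outside $N$. The orthogonal projection on a subspace $F$ is $P_F$.

\begin{lem}\label{lem:design}
Let $\cD\subseteq\R^p$ be a subspace that contains no standard basis vector. Let $\Phi$ and $B$ be matrices with $p$ columns such that $B$ is injective on $\cD$, and let $v$ be a vector with as many rows as $B$. Put
\[
F_N=\Phi\cD_N,\qquad E_N=B(\cD_N\cap\ker\Phi).
\]
Then there are nonsingular $p\times p$ designs $X_\varepsilon$ and vectors $x_\varepsilon$, $\varepsilon>0$, with the following property. Write $x_\varepsilon(\xi)=x_\varepsilon+\varepsilon^{3/2}\xi$. If $\xi\in\cD^\perp+\Phi'h$, then, as $\varepsilon\to0$, the Gram matrix of the vectors $\bar s_N(x_\varepsilon(\xi))$, $\varnothing\ne N\subseteq[p]$, converges to that of the unit vectors $u_N$ obtained by normalizing
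\begin{equation}\label{eq:limit}
(0,P_{F_N}h,0)\quad\text{if }\xi\not\perp\cD_N,\qquad\qquad(1,0,P_{E_N}v)\quad\text{if }\xi\perp\cD_N .
\end{equation}
Here $\xi\perp\cD_N$ is equivalent to $h\perp F_N$.
\end{lem}

\textbf{Proof:} The last assertion follows from $\xi'c=h'\Phi c$ for $c\in\cD$. By assumption, $\cD^\perp$ lies in no coordinate hyperplane, and so it contains a vector $g$ without zero entries. Let $A=P_{\cD^\perp}$, write $\xi=\xi_0+\Phi'h$ with $\xi_0\in\cD^\perp$, and set
\[
\tilde X_\varepsilon=\begin{pmatrix}g'\\ \varepsilon A\\ \varepsilon^2\Phi\\ \varepsilon^3B\end{pmatrix},\qquad
v_\varepsilon=\begin{pmatrix}1\\ \varepsilon^{1/2}\xi_0\\ \varepsilon^{-1/2}h\\ v\end{pmatrix},\qquad
x_\varepsilon=g+\varepsilon^3B'v .
\]
Then $\tilde X_\varepsilon$ has rank $p$, and $x_\varepsilon(\xi)=\tilde X_\varepsilon'v_\varepsilon$.

Let $\R^N$ be the space of vectors that vanish outside $N$. Choose a basis of $\R^N$ adapted to the chain
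\[
\R^N\supsetneq\R^N\cap g^\perp\supseteq\cD_N\supseteq\cD_N\cap\ker\Phi .
\]
Apply $\tilde X_\varepsilon$ to the basis vectors, and divide by $1$, $\varepsilon$, $\varepsilon^2$, or $\varepsilon^3$ according to the last member of the chain that contains the vector. This gives a basis of the column space of $\tilde X_\varepsilon[N]$ whose entries are polynomials in $\varepsilon$. At $\varepsilon=0$ it becomes a basis of $\R\times A(\R^N\cap g^\perp)\times F_N\times E_N$. Hence $P_N$ differs by $O(\varepsilon)$ from the projection on this product, and
\[
s_N(x_\varepsilon(\xi))=P_Nv_\varepsilon=\left(1,\,0,\,\varepsilon^{-1/2}P_{F_N}h,\,P_{E_N}v\right)+O(\varepsilon^{1/2}).
\]
Normalizing and omitting the second block gives (\ref{eq:limit}). Finally, put $X_\varepsilon=(\tilde X_\varepsilon'\tilde X_\varepsilon)^{1/2}$. This leaves the Gram matrix of the vectors $s_N$ unchanged. $\blacksquare$

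\medskip
Convergence of the Gram matrices implies that maxima of the variables $|\bar s_N'Z|$ converge in distribution and in expectation. In particular, if $\Pr(\max_N|u_N'Z|<C)>1-\alpha$, then $K_1(x_\varepsilon(\xi))\le C$ for all small $\varepsilon$.

\section{Appendix: Proof for Section \ref{sec:active}\label{app:active}}

\textbf{Proof of Theorem \ref{theo:active}:} We may assume $m\ge3$. Split $[p]$ into $m$ groups with at least $q$ elements each, and number the elements of each group $1,2,\dots$. For $a\in[q]^m$, let $M_a$ be the model that takes element number $a_i$ from group $i$. Choose $t$ such that $\mathcal A=\{a\in[q]^m:\sum_ia_i=t\}$ has at least $q^m/(mq)$ elements. If $j\in[p]$ has number $l$ within its group, put $w_j=l-t/m$. Then $\sum_{j\in M_a}w_j=0$ for $a\in\mathcal A$.

Let $\cD$ consist of all $c\in\R^p$ for which there are numbers $\zeta_0(c)$ and $\zeta_1(c)$ such that, for every $i$, the entries of $c$ in group $i$ sum to $\zeta_0(c)+\zeta_1(c)p^i$. If two group sums vanish, then all of them do, so that $\cD$ contains no standard basis vector. For a small $\kappa>0$, apply Lemma \ref{lem:design} with $B=I_p$, with $v=(1,\dots,1)'$, and with a matrix $\Phi$ satisfying
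\[
\Phi c=\Big(\zeta_1(c),\ \kappa\sum_jw_jc_j\Big)'\qquad(c\in\cD).
\]
For a transversal $N$, that is, a model with exactly one element $j_i$ in each group $i$, put $T_N=\sum_ip^iw_{j_i}$. Different transversals have different values of $T_N$, because the differences of the $w_j$ within a group are integers of modulus less than $p$. For $a\in\mathcal A$ we have
\[
F_{M_a}=\spn\{(1,\kappa T_{M_a})'\},\qquad E_{M_a}=\spn\{\mathbf 1_{M_a}\},
\]
where $\mathbf 1_M$ is the indicator vector of $M$.

\emph{Step 1: A point at which most intervals are long.} For $\xi=0$, formula (\ref{eq:limit}) gives $u_{M_a}=(1,0,\mathbf 1_{M_a})/\sqrt{m+1}$ for $a\in\mathcal A$. Put $\eta=m^{-1/2}$, and let $\mathcal A_1\subseteq\mathcal A$ satisfy $|\mathcal A_1|\ge\eta|\mathcal A|$. Then $\mathcal A_1$ has density at least $p^{-2}$ in $[q]^m$. Identify $[q]^m$ with the group $\mathbb Z_q^m$. The expected number of points missed by $p^3$ independent uniform translates of $\mathcal A_1$ is at most $q^me^{-p}<1$, so that some $p^3$ translates cover $[q]^m$. The maximum of $\mathbf 1_{M_a}'Z$ has the same distribution over each translate. The third inequality in (\ref{eq:conc}) therefore yields
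\[
m\,\mathsf e_q=\E\max_{a\in[q]^m}\mathbf 1_{M_a}'Z\le\E\max_{a\in\mathcal A_1}\mathbf 1_{M_a}'Z+\sqrt{6m\log p}.
\]
It follows that, for small $\varepsilon$, condition (\ref{eq:width}) holds at $x_\varepsilon(0)$ for $\cG=\{M_a:a\in\mathcal A\}$ and
\[
K=\frac{m\,\mathsf e_q-\sqrt{6m\log p}}{\sqrt{m+1}}-2-m^{1/4}=(1-o(1))\,\mathsf e_q\sqrt m .
\]
For the last equality we used $m\to\infty$, $p\le2mq$, and $\inf_{q\ge2}\mathsf e_q/\sqrt{\log q}>0$.

\emph{Step 2: Points with a small PoSI constant.} Fix $a\in\mathcal A$ and put $h=(-\kappa T_{M_a},1)'$. Since $h\perp F_{M_a}$, the vector $\Phi'h$ belongs to $(\cD_{M_a})^\perp=\cD^\perp+\R^{[p]\setminus M_a}$. Hence some $\xi^a\in\cD^\perp+\Phi'h$ vanishes on $M_a$. We determine the vectors $u_N$ for $\xi^a$.

Suppose first that $h\not\perp F_N$. The space $F_N$ is the image under $\operatorname{diag}(1,\kappa)$ of a subspace of $\R^2$ that does not depend on $\kappa$. If it is a line, it converges to a coordinate axis as $\kappa\to0$. If it is the plane, then $P_{F_N}h=h\to(0,1)'$. In both cases $u_N$ approaches one of two fixed lines.

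Suppose next that $h\perp F_N$. For distinct $j,l$ in the same group we have $e_j-e_l\in\cD$ and $h'\Phi(e_j-e_l)=\kappa(w_j-w_l)\ne0$. So $N$ has at most one element in each group. A non-zero $c\in\cD_N\cap\ker\Phi$ has equal group sums. If such a $c$ exists, then $N$ must be a transversal. In that case $F_N$ contains $(1,\kappa T_N)'$, which forces $T_N=T_{M_a}$ and hence $N=M_a$. Consequently $u_N=(1,0,0)$ unless $N=M_a$.

As $\kappa\to0$, all the $u_N$ thus approach four fixed lines. The Bonferroni bound for four linearly independent directions is strict, and so $\Pr(\max_N|u_N'Z|<z_{1-\alpha/8})>1-\alpha$ for small $\kappa$. Choose first $\kappa$ and then $\varepsilon$ so small that $K_1(x_\varepsilon(\xi^a))\le z_{1-\alpha/8}$ for all $a\in\mathcal A$ and that the conclusion of Step 1 holds.

\emph{Step 3: Conclusion.} Consider a valid procedure with budget $0$ on the design $X_\varepsilon$. By Lemma \ref{lem:bayes} there are $a\in\mathcal A$ and $\mu$ such that $CI_{M_a}(x_\varepsilon(0))$ is $K$-short with $P_\mu$-probability at most $2\alpha+2\eta$. The vector $x_0=x_\varepsilon(\xi^a)$ agrees with $x_\varepsilon(0)$ on $M_a$. It therefore leads to the same interval and to the same non-zero vector $s_{M_a}$. $\blacksquare$

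\section{Appendix: Proofs for Section \ref{sec:adaptive}\label{app:adaptive}}

We first construct a subspace with exponentially many sparse vectors such that even a much larger set of coordinates supports only boundedly many linearly independent vectors. The weight of a vector is the number of its non-zero entries.

\begin{lem}\label{lem:code}
For every $\Lambda\ge1$ there are $\gamma\in(0,1)$ and $r\in\mathbb N$ such that the following holds for all large $k$. Put $t=\lfloor\gamma k/\Lambda\rfloor$. Suppose that to every $w\in\{0,1\}^k$ of weight $t$ there is assigned a set $S(w)\subseteq[k]$ that contains its support and satisfies $|S(w)|\le\gamma k$. Then there are a subspace $\cV\subseteq\R^k$ and a set $\cF\subseteq\cV\cap\{0,1\}^k$ of at least $e^{\gamma k}$ vectors of weight $t$ such that
\[
\dim\cV_S\le r\quad\text{whenever }|S|\le\gamma k,\qquad\qquad\cV_{S(w)}=\spn\{w\}\quad\text{for all }w\in\cF .
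\]
\end{lem}

\textbf{Proof:} Let $\lambda$ be large in terms of $\Lambda$, and put
\[
\gamma=e^{-\lambda},\qquad r=\lceil\lambda\rceil,\qquad d=\lceil\gamma k/\lambda^2\rceil,\qquad n_0=\lceil4\gamma k\rceil .
\]
The $O$-terms below have absolute constants and hold for large $k$. Let $H_0$ be an $n_0\times k$ matrix of independent Bernoulli variables with mean $\theta=\lambda^4/(\gamma k)$, and let $\mathcal K$ be its kernel over $\mathbb F_2$. Let $W\subseteq\mathbb F_2^k$ be a subspace of dimension $l$ whose non-zero vectors all have weight at least $d$. By character orthogonality, a given row annihilates $W$ with probability
\[
2^{-l}\sum_{x\in W}(1-2\theta)^{\operatorname{weight}(x)}\le2^{-l}+e^{-2\lambda^2}.
\]
Hence $\Pr(W\subseteq\mathcal K)$ is at most $(3/4)^{n_0}\le e^{-\gamma k}$ if $l=1$, and at most $2^{-4(r-1)\gamma k}$ if $l=r$. The following four events therefore have probability tending to one as $k\to\infty$.

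(a) No vector in $\mathcal K$ has weight in $[d,2d]$. Indeed, there are at most $(ek/(2d))^{2d}=\exp(O(\gamma k/\lambda))$ candidates.

(b) No $r$-dimensional subspace of $\mathcal K$ with minimal weight at least $d$ is supported on at most $\gamma k$ coordinates. Here there are at most $e^{(\lambda+1)\gamma k}2^{r\gamma k}$ candidates, and $(3r-4)\log2>\lambda+1$.

(c) For at least half of all $w$ of weight $t$, no vector in $\mathcal K$ of weight at least $d$ is supported in $S(w)$. For a fixed $w$ the probability of failure is at most $2^{\gamma k}e^{-\gamma k}$, and Markov's inequality applies.

(d) $H_0$ has at most $2n_0k\theta$ ones.

Fix a matrix $H_0$ with these properties. By (a), the vectors in $\mathcal K$ of weight less than $d$ form a subspace. Its support $T$ has fewer than $2d$ elements, because the average weight in this subspace is $|T|/2$. Let $H$ be obtained from $H_0$ by appending the rows $e_i'$, $i\in T$. Every non-zero vector in the binary kernel of $H$ then has weight at least $d$. The nullity of an integer matrix over $\R$ is at most its nullity over $\mathbb F_2$. Hence $H[S]$ has real nullity less than $r$ if $|S|\le\gamma k$, and $H[S(w)]$ is injective for the vectors $w$ in (c).

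From now on we compute over $\R$. By (d), the sum of the entries of $H_0w$, averaged over all $w$ of weight $t$, is at most $2n_0\theta t\le2\lambda^4n_0$. So at least a quarter of all $w$ have the property in (c) and an entry sum of at most $8\lambda^4n_0$. On these vectors, $Hw$ takes at most
\[
2^{2d}\left(e(1+8\lambda^4)\right)^{n_0}=\exp(O(\gamma k\log\lambda))
\]
values. Their number is at least $\frac14\binom kt\ge\frac14e^{\lambda t}$. If $\lambda/\log\lambda$ is large compared with $\Lambda$, some value $y$ is thus shared by a set $\cF$ of at least $e^{\gamma k}$ of them. The space $\cV=\{a\in\R^k:Ha\in\spn\{y\}\}$ has the required properties. $\blacksquare$

\medskip
The next lemma raises the admissible fraction of coordinates from $\gamma$ to $1-\delta$. It also doubles the space. Because of property (iv) below, a model that supports a vector from the first copy supports its twin in the second copy. We shall use the twin to move the direction $\bar s_N$ into a space of bounded dimension.

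\begin{lem}\label{lem:space}
For every $\delta\in(0,1/2)$ there are $\gamma\in(0,1)$ and $r,L\in\mathbb N$ such that the following objects exist for all large $p$, with $k=\lfloor p/L\rfloor$: a subspace $\cV\subseteq\R^k$, a set $\cF\subseteq\cV\cap\{0,1\}^k$ of at least $e^{\gamma k}$ vectors of a common weight $t$, distinct models $M_w\in\cM(\delta p)$ for $w\in\cF$, and an injective linear map $\mathsf c:\cV\times\cV\to\R^p$. The image $\cD$ of $\mathsf c$ and the spaces
\[
\cW_N=\left\{\tilde a\in\cV:\mathsf c(a,\tilde a)\in\cD_N\text{ for some }a\in\cV\right\}
\]
have these properties:

(i) $\cD$ contains no standard basis vector.

(ii) $\dim\cW_N\le r$ whenever $|N|\le(1-\delta)p$.

(iii) $\cD_{M_w}=\{\mathsf c(a,\tilde a):a,\tilde a\in\spn\{w\}\}$ for all $w\in\cF$.

(iv) For every $N$, if $\mathsf c(a,0)\in\cD_N$, then $a\in\cW_N$.
\end{lem}

\textbf{Proof:} Take $\gamma$, $r$, and $t$ from Lemma \ref{lem:code} with $\Lambda=18/\delta^2$. Put $\Delta=\lceil8/(\gamma\delta)\rceil\le9/(\gamma\delta)$ and $L=\lceil4\Delta/\delta\rceil$. Split $[p]$ into $k$ blocks with sizes between $L$ and $2L$. Choose permutations $\pi_1,\dots,\pi_\Delta$ of $[k]$ such that the sets $\Gamma(i)=\{\pi_1(i),\dots,\pi_\Delta(i)\}$ satisfy
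\begin{equation}\label{eq:disp}
\Big|[k]\setminus\bigcup_{i\in A}\Gamma(i)\Big|\le\gamma k\qquad\text{whenever }|A|\ge\delta k/4 .
\end{equation}
Independent uniform permutations do this with positive probability. Indeed, the images of a given $A$ avoid a given set of at least $\gamma k$ points with probability at most $(1-\gamma)^{\Delta\delta k/4}\le e^{-2k}$, and there are at most $4^k$ pairs of sets.

For $a,\tilde a\in\R^k$ and $j$ in block $i$, define the $j$-th entry of $\mathsf c(a,\tilde a)$ as
\[
f_j(a)+jf_j(\tilde a),\qquad\text{where}\quad f_j(a)=\sum_{l=1}^\Delta j^{2l-2}a_{\pi_l(i)} .
\]
Within a block, this is a polynomial in $j$ of degree less than $2\Delta$. If it has $2\Delta$ zeros in block $i$, then $a$ and $\tilde a$ vanish on $\Gamma(i)$. Since $L>2\Delta$, it follows that $a=\tilde a=0$ whenever $\mathsf c(a,\tilde a)$ has weight at most one. This gives injectivity and (i). The vectors $\mathsf c(a,0)$ and $\mathsf c(0,a)$ have the same support, which gives (iv).

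Let $|N|\le(1-\delta)p$, and let $A$ be the set of blocks with at least $2\Delta$ elements outside $N$. Then $\delta p\le2\Delta k+2L|A|\le\delta p/2+2L|A|$, and so $|A|\ge\delta k/4$. If $\mathsf c(a,\tilde a)$ vanishes outside $N$, then $a$ and $\tilde a$ are supported in
\[
S_N=[k]\setminus\bigcup_{i\in A}\Gamma(i),
\]
which has at most $\gamma k$ elements by (\ref{eq:disp}).

For $w\in\{0,1\}^k$ of weight $t$, let $M_w$ be the union of those blocks $i$ for which $\Gamma(i)$ meets the support of $w$. Then $|M_w|\le2L\Delta t\le\delta p$, the vectors $\mathsf c(w,0)$ and $\mathsf c(0,w)$ vanish outside $M_w$, and $S_{M_w}$ contains the support of $w$. Apply Lemma \ref{lem:code} with $S(w)=S_{M_w}$, and restrict $\mathsf c$ to $\cV\times\cV$. Properties (ii) and (iii) follow, and (iii) shows that the models $M_w$, $w\in\cF$, are distinct. $\blacksquare$

\medskip
\textbf{Proof of Theorem \ref{theo:adaptive}:} Put $\eta=\delta/10$ and take the objects from Lemma \ref{lem:space}. Note that $\cW_N$ increases with $N$, that its dimension grows by at most one when an index is added, and that $\cW_{M_w}=\spn\{w\}$. We construct two random regressor vectors. Intervals must be long at the first, the PoSI constant is bounded at the second, and no procedure with the given budget can tell them apart reliably.

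\emph{Step 1: The design.} Let $\ell(a)=t^{-1}\sum_ia_i$, so that $\ell(w)=1$ on $\cF$. Put $Q=\lfloor e^{\gamma k/(4r)}\rfloor$. Given $y_1,\dots,y_J\in[Q]^k$, define for $w\in\cF$, $i\in[J]$, and $I\subseteq[J]$
\[
\chi_{i,w}(a)=y_i'(a-\ell(a)w),\qquad\cW_N(w,I)=\{a\in\cW_N:\chi_{i,w}(a)=0\text{ for all }i\in I\}.
\]
We claim that there is a constant $J_0$, depending only on $\delta$, such that for every fixed $J$ and all large $p$ the $y_i$ can be chosen with the following property.

\begin{quote}
(H) For all $w$, $N$, and $I$ with $\cW_N(w,I)\not\subseteq\spn\{w\}$, there are at most $J_0$ indices $i\notin I$ for which $\chi_{i,w}$ vanishes on $\cW_N(w,I)$.
\end{quote}

To see this, draw the $y_i$ independently and uniformly. Fix $(w,N,I)$ and condition on the $y_i$ with $i\in I$. If there is a vector $a\in\cW_N(w,I)\setminus\spn\{w\}$, fix one. Since $a-\ell(a)w\ne0$, the numbers $\chi_{i,w}(a)$, $i\notin I$, vanish independently, each with probability at most $1/Q$. So (H) fails with probability at most $2^{k+p}4^JQ^{-J_0}$. Since $p\le2Lk$, this tends to zero if $J_0$ is large in terms of $\gamma$, $r$, and $L$.

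Fix $J=\lceil r(J_0+r)/\eta\rceil$ and vectors $y_i$ satisfying (H). Apply Lemma \ref{lem:design} with matrices and a vector satisfying
\[
\Phi\,\mathsf c(a,\tilde a)=\left(\ell(\tilde a),y_1'\tilde a,\dots,y_J'\tilde a\right)',\qquad B\,\mathsf c(a,\tilde a)=(a,\tilde a),\qquad v=(\mathbf 1_{[k]},0).
\]
Index the coordinates of $\R^{J+1}$ by $0,\dots,J$, and put $h_{i,w}=e_i-(y_i'w)e_0$. Then
\begin{equation}\label{eq:chi}
(\Phi'h_{i,w})'\,\mathsf c(a,\tilde a)=\chi_{i,w}(\tilde a).
\end{equation}

\emph{Step 2: The random regressor vectors.} Let $w$ be uniform on $\cF$, let $i_1,\dots,i_r$ be uniform on $[J]$, and let $Z_0,\dots,Z_{r+1}$ be standard normal in $\R^p$. Let $\mu\sim N(0,KI_p)$ with $K=c\sqrt p$, where $c$ is chosen in Step 3. All of these, together with $U$ and $\omega$, are independent. Put $I_l=\{i_1,\dots,i_l\}$ for $0\le l\le r$, and $I_{r+1}=[J]$. For $\rho\in(0,1)$ and $0\le l\le r+1$, define
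\[
V_l=\cD^\perp+\spn\{\Phi'h_{i,w}:i\in I_l\},\qquad\xi_l=\sum_{j=0}^l\rho^jP_{V_j}Z_j\in V_l .
\]
The two regressor vectors are $x_\varepsilon(\xi_r)$ and $x_\varepsilon(\xi_{r+1})$, and the model is $M_w$. For given $p$ we choose first $\rho$ (in Step 5) and then $\varepsilon$ (in Steps 3 and 4). Neither choice depends on the procedure.

\emph{Step 3: Intervals are long at $x_\varepsilon(\xi_r)$.} Partition $\cF$ into cells according to the values of $y_{i_1}'w,\dots,y_{i_r}'w$. There are at most $(Qk)^r\le k^re^{\gamma k/4}$ cells. For large $p$, the cell $\mathcal C$ that contains $w$ therefore has at least $e^{\gamma k/2}$ elements, except with probability at most $\eta$. The spaces $V_0,\dots,V_r$ depend on $w$ only through $\mathcal C$. Hence, given $(i_1,\dots,i_r,\mathcal C,\xi_r)$, the vector $w$ is uniform on $\mathcal C$.

For $w_1\in\mathcal C$ and $i\in I_r$ we have $\chi_{i,w}(w_1)=0$. Thus $\xi_r\perp\cD_{M_{w_1}}$ by (\ref{eq:chi}) and Lemma \ref{lem:space}(iii). Moreover, $E_{M_{w_1}}=\spn\{(w_1,0)\}$, because $\ell(w_1)\ne0$. By (\ref{eq:limit}),
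\[
u_{M_{w_1}}=\left(1,0,(w_1,0)\right)/\sqrt{t+1}.
\]
If $|\mathcal C|\ge e^{\gamma k/2}$ and $p$ is large, every subset $\mathcal C_1\subseteq\mathcal C$ with $|\mathcal C_1|\ge\eta|\mathcal C|$ has at least $e^{\gamma k/4}$ elements. By (\ref{eq:sud}),
\[
\E\max_{w_1\in\mathcal C_1}|u_{M_{w_1}}'Z|\ge c(\gamma/4)\,k/\sqrt{k+1}\ge2c\sqrt p
\]
for a constant $c>0$ that depends only on $\delta$. Lemma \ref{lem:design} applies to every realization of $\xi_r$. For large $p$ and small $\varepsilon$, the assumptions of Lemma \ref{lem:bayes} therefore hold at $x_\varepsilon(\xi_r)$ for $\cG=\{M_{w_1}:w_1\in\mathcal C\}$, except with probability at most $2\eta$. Applying that lemma conditionally, we obtain
\begin{equation}\label{eq:hard}
\Pr\left(CI_{M_w}(x_\varepsilon(\xi_r))\text{ is }K\text{-short}\right)\le2\alpha+4\eta .
\end{equation}

\emph{Step 4: The PoSI constant is bounded at $x_\varepsilon(\xi_{r+1})$.} Given $w$ and $i_1,\dots,i_r$, the vector $\xi_{r+1}$ has a density on $V_{r+1}$. Let $N$ be any non-empty model.

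If $\cW_N\not\subseteq\spn\{w\}$, then (H) with $I=\varnothing$, together with $J>J_0$ and (\ref{eq:chi}), shows that $V_{r+1}\not\perp\cD_N$. Almost surely $\xi_{r+1}\not\perp\cD_N$, and then $u_N\in\{0\}\times\R^{J+1}\times\{0\}$.

If $\cW_N\subseteq\spn\{w\}$, then $\xi_{r+1}\perp\cD_N$. Let $\mathsf c(a,\tilde a)\in\cD_N\cap\ker\Phi$. Then $\tilde a\in\spn\{w\}$ and $\ell(\tilde a)=0$, so that $\tilde a=0$. Lemma \ref{lem:space}(iv) now gives $a\in\spn\{w\}$. Hence $E_N\subseteq\spn\{(w,0)\}$.

Almost surely, all the $u_N$ thus lie in one space of dimension $J+3$. Choose $C$ such that a chi-square variable with $J+3$ degrees of freedom is smaller than $C^2$ with probability greater than $1-\alpha$. For small $\varepsilon$ we then have
\begin{equation}\label{eq:nice}
\Pr\left(K_1(x_\varepsilon(\xi_{r+1}))\le C\text{ and }s_{M_w}(x_\varepsilon(\xi_{r+1}))\ne0\right)\ge1-\eta .
\end{equation}

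\emph{Step 5: Masked sets.} Call $N$ \emph{$l$-masked} if $\cW_N(w,I_l)\subseteq\spn\{w\}$. This property is inherited by subsets, and $M_w$ has it for every $l$. Let $V_l[N]$ be the space of restrictions to $N$ of the vectors in $V_l$. By (\ref{eq:chi}), its orthogonal complement in $\R^N$ is
\[
\left\{\mathsf c(a,\tilde a)\in\cD_N:\tilde a\in\cW_N(w,I_l)\right\}.
\]
If $N$ is $l$-masked, this space is also orthogonal to $V_{l+1}$, since every $\chi_{i,w}$ vanishes at $w$. Thus $V_{l+1}[N]=V_l[N]$.

Condition on $w,i_1,\dots,i_r$, and let $N$ be $l$-masked, $0\le l\le r$. The covariance matrices of $(P_{V_l}Z_l)[N]$ and $(P_{V_{l+1}}Z_{l+1})[N]$ have the same range. Therefore the covariance matrices $\Sigma_l$ and $\Sigma_{l+1}$ of the centered normal vectors $\xi_l[N]$ and $\xi_{l+1}[N]$ satisfy
\[
\Sigma_l\le\Sigma_{l+1}\le(1+O(\rho^2))\Sigma_l .
\]
So the total variation distance of these vectors tends to zero as $\rho\to0$. There are finitely many choices of $w,i_1,\dots,i_r,l,N$. Fix $\rho$ such that all these distances are at most $2^{-p}\eta/(r+1)$.

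Now run the procedure with the model $M_w$ on $x_\varepsilon(\xi)$. Measuring a component of $x_\varepsilon(\xi)$ is equivalent to measuring the same component of $\xi$. Interrupt the run just before the first measurement that would make the observed set fail to be $l$-masked. The \emph{$l$-record} consists of the indices and values seen, in order, together with the index requested at the interruption or, if there is no interruption, the reported interval. Fix $Y$ and $\omega$ as well. The event that the set observed in the $l$-record equals $N$ depends only on $\xi[N]$, and on this event the record is a function of $\xi[N]$. Summing over the at most $2^p$ sets $N$ that are $l$-masked gives the following statement, for every $\varepsilon$.

\begin{quote}
(R) Given $w,i_1,\dots,i_r,Y,\omega$, the $l$-records for $\xi_l$ and for $\xi_{l+1}$ are within total variation distance $\eta/(r+1)$.
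\end{quote}

\emph{Step 6: The procedure rarely leaves the masked sets.} In the uninterrupted run on $x_\varepsilon(\xi)$, let $N_l(\xi)$ be the first observed set $N$ with $\dim\cW_N=l+1$, or the final observed set if there is none. Then $N_0(\xi)=M_w$. By the budget constraint and Lemma \ref{lem:space}(ii), $N_r(\xi)$ is the final set. Put
\[
p_l=\Pr\left(N_l(\xi_l)\text{ is }l\text{-masked}\right),\qquad\text{so that }p_0=1 .
\]
For $l<r$, let $\mathcal E(\xi)$ be the event that $N_l(\xi)$ is $l$-masked and $N_{l+1}(\xi)$ is $(l+1)$-masked.

Suppose that $N_l(\xi_l)$ is $l$-masked, and put $N=N_{l+1}(\xi_l)$. The space $\cW_{N_l(\xi_l)}$ has codimension at most one in $\cW_N$. Hence $\cW_N(w,I_l)$, which contains $w$, has dimension one or two. If the dimension is one, then $N$ is $(l+1)$-masked. If it is two, then $N$ is $(l+1)$-masked unless $\chi_{i_{l+1},w}$ vanishes on this space. By (H), this happens for at most $J_0+r$ values of $i_{l+1}$. Since $i_{l+1}$ is independent of $(w,I_l,\xi_l,Y,\omega)$, we get
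\[
\Pr(\mathcal E(\xi_l))\ge p_l-(J_0+r)/J .
\]

Given $w,i_1,\dots,i_r$, the event $\mathcal E(\xi)$ is determined by the $l$-record. This is clear if the run is not interrupted. Otherwise, let $N^+$ be the observed set together with the requested index. If $N_l(\xi)$ has not been reached before $N^+$, then it contains $N^+$ and is not $l$-masked. If it has been reached, then it is $l$-masked while $N^+$ is not. In that case $\cW_{N^+}\supsetneq\cW_{N_l(\xi)}$, so that $\dim\cW_{N^+}\ge l+2$, and $N_{l+1}(\xi)$ can be read from the record. Consequently (R) gives
\[
p_{l+1}\ge\Pr(\mathcal E(\xi_{l+1}))\ge p_l-\frac{J_0+r}J-\frac\eta{r+1}.
\]
Summing over $l$ yields $1-p_r\le\eta+r\eta/(r+1)$. This bounds the probability that the $r$-record for $\xi_r$ is interrupted.

\emph{Step 7: Conclusion.} The event that the $r$-record is interrupted or reports a $K$-short interval is determined by that record, because $\|s_{M_w}\|$ depends only on components that have been observed. By (R) with $l=r$, Step 6, and (\ref{eq:hard}),
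\[
\Pr\left(CI_{M_w}(x_\varepsilon(\xi_{r+1}))\text{ is }K\text{-short}\right)\le2\alpha+4\eta+(1-p_r)+\frac\eta{r+1}\le2\alpha+6\eta .
\]
Hence some realization $(x_0,M,\mu)$ of $(x_\varepsilon(\xi_{r+1}),M_w,\mu)$ lies in the event in (\ref{eq:nice}) and satisfies
\[
P_\mu\left(CI_M(x_0)\text{ is }K\text{-short}\right)\le\frac{2\alpha+6\eta}{1-\eta}\le2\alpha+\delta .\qquad\blacksquare
\]

\textbf{Proof of Proposition \ref{prop:upper}:} For $N\subseteq[p]$, put $f_N=\max_{M\subseteq N}|\bar s_M(x_0)'U|$. Its median depends only on $x_0[N]$ and is at most $K_1(x_0)$. Let $t$ be the square root in the statement. For each $M$ fix a set $N(M)\supseteq M$ of size $\max(p-k,|M|)$, measure $x_0[N(M)]$, and use $K=\operatorname{med}f_{N(M)}+t$. There are at most $(ep/k)^k$ sets $N$ with $|N|\ge p-k$. By (\ref{eq:conc}), with probability at least $1-\alpha$ all of them satisfy $f_N\le\operatorname{med}f_N+t$. On this event every interval covers its target. $\blacksquare$

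\medskip
\textbf{Proof of Corollary \ref{cor:price}:} We have noted that $\Pi_p=O(\sqrt p)$. Along any subsequence on which $b_p/p$ stays away from one, Theorem \ref{theo:adaptive} applies with some $\delta<1/2-2\alpha$ and gives $\Pi_p\ge(c/C)\sqrt p$ for large $p$. If $b_p/p\to1$, apply Proposition \ref{prop:upper} with $k=\max(1,p-b_p)$, and use $K_1(x_0)>1$ and $k\log(ep/k)=o(p)$. $\blacksquare$

\section{Appendix: Proofs for Section \ref{sec:coll}\label{app:coll}}

In both proofs, $\eta>0$ is fixed with $2\alpha+2\eta<1/2$.

\medskip
\textbf{Proof of Proposition \ref{prop:orth}:} Put $Z=X'U$ and $R=\|x_0[M]\|_1/\|x_0[M]\|$. Then $|\bar s_M(x_0)'U|\le R\|Z\|_\infty$, and validity follows from a union bound. Now let $x_0[M]\ne0$ and $f=\max_N|\bar s_N(x_0)'U|$. The random model $N=\{j\in M:x_{0j}Z_j>0\}$ shows that
\[
\E f\ge\E\sum_{j\in M}(x_{0j}Z_j)_+\big/\|x_0[M]\|=R/\sqrt{2\pi}.
\]
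By (\ref{eq:conc}), $\E f\le\operatorname{med}f+1\le2K_1(x_0)$. Hence $K/K_1(x_0)=O(\sqrt{\log p})$, uniformly in $x_0$ and $M$.

For the lower bound, apply Lemma \ref{lem:bayes} at $(1,\dots,1)'$ to the singletons $\{j\}$. The vectors $\bar s_{\{j\}}$ are orthonormal, so that (\ref{eq:width}) holds with $K=\sqrt{\log p}$ for large $p$. Thus $K_{\rm eff}\ge\sqrt{\log p}$ for some model $\{j\}$. For this model a procedure with budget $0$ reports the same interval at $x_0=e_j$, where $K_1(e_j)=z_{1-\alpha/2}$. $\blacksquare$

\medskip
\textbf{Proof of Proposition \ref{prop:graph}:} Put $m=\lfloor(p-1)/4\rfloor$. Take vertices $o_0,\dots,o_m$, and join $o_{i-1}$ to $o_i$ by two directed paths of length two, each with its own middle vertex. Add an edge from $o_m$ to $o_0$ and give it the index $1$. Add at most three isolated edges, so that there are $p$ edges in all. Let $D$ be the signed vertex-edge incidence matrix, and put
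\[
X=\begin{pmatrix}D\\ \varepsilon I_p\end{pmatrix},\qquad\varepsilon=p^{-2}.
\]
This matrix has $O(p)$ rows and three non-zero entries per column. All degrees are at most four, so that its singular values lie in $[\varepsilon,3]$.

The non-zero singular values of every $D[N]$ are at least $1/(2p)$. Indeed, a unit vector with sum zero on a connected component has two entries that differ by at least $(p+1)^{-1/2}$, and the corresponding vertices are joined by a path with at most $p$ edges. The claim follows from the Cauchy--Schwarz inequality.

Let $\cG$ consist of the $2^m$ directed cycles through edge $1$. For $M\in\cG$, the kernel of $D[M]$ is spanned by the vector of ones. The component of $e_1[M]$ in this kernel contributes $(0,\mathbf 1_M)/(\varepsilon|M|)$ to $s_M(e_1)$, a vector of norm at least $p^{3/2}$. The remaining component contributes a vector of norm at most $2p$. Hence
\[
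\bar s_M(e_1)=(0,\mathbf 1_M)/\sqrt{2m+1}+O(p^{-1/2}),
\]
uniformly in $M\in\cG$. By (\ref{eq:sud}), condition (\ref{eq:width}) holds at $e_1$ with $K=c_1\sqrt p$ for some $c_1>0$ and all large $p$. By Lemma \ref{lem:bayes}, every valid procedure has $K_{\rm eff}(e_1,M)\ge c_1\sqrt p$ for some $M\in\cG$. It remains to find, for each $M\in\cG$, a vector $x_0$ that agrees with $e_1$ on $M$ and has $K_1(x_0)=O(\sqrt{\log p})$.

Let $g_i$ be the standard basis vector for the row of the $i$-th middle vertex that is not on $M$. The vector
\[
x_0=e_1+\sum_{i=1}^mT^iX'g_i,\qquad T>0,
\]
agrees with $e_1$ on $M$. If $N$ touches none of these $m$ vertices, then $s_N(x_0)=s_N(e_1)$. This vector is zero if $1\notin N$. Otherwise it depends only on the connected component of edge $1$ in $N$, because columns from different components are orthogonal. That component is $M$ or an arc of $M$, so that at most $p^2$ directions arise in this way.

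For any other $N$, the vector $\bar s_N(x_0)$ converges to $P_Ng_i/\|P_Ng_i\|$ as $T\to\infty$, where $i$ is the largest index whose vertex is touched by $N$. The singular value decomposition of $D[N]$ shows that $P_Ng_i$ is within $2p\varepsilon=2/p$ of the projection of $g_i$ on the column space of $(D[N]',0)'$. This projection is $g_i-\mathbf 1_S/|S|$, where $S$ is the vertex set of the relevant component and $|S|\ge2$. It has $\ell_1$-norm at most $2$ and Euclidean norm at least $2^{-1/2}$. For large $p$ and $T$, all these models therefore satisfy
\[
|\bar s_N(x_0)'U|\le4\|U\|_\infty+O(1/p)\|U\| .
\]
A union bound now gives $K_1(x_0)=O(\sqrt{\log p})$. $\blacksquare$

\end{document}
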